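# A Tight Polylogarithmic Breakdown Threshold for Trimmed-mean Dual-domain Defenses on Lattice Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual-domain defenses protect decentralized resource allocation by letting every honest agent filter the prices that it receives. This paper determines how many Byzantine agents the trimmed-mean defense withstands on a periodic lattice of $J$ agents. The dimension $m\ge2$ and the communication range are fixed, step sizes diminish, and at most a small fraction of any neighborhood is Byzantine. For one resource, with each agent trimming according to its true number of Byzantine neighbors, the answer is $\Theta((\log J)^m)$. Below this order, the asymptotic allocation error is polynomially small in $J$ under every placement and attack. Above it, there are costs for which broadcasting one constant pushes the constraint violation to nearly its largest possible value, although the honest agents reach consensus. Equally few attackers, sending receiver-dependent messages, defeat iterative outlier scissor and self-centered clipping with their optimal parameters.

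## I. INTRODUCTION

In decentralized resource allocation, agents share a resource by exchanging local prices, that is, dual variables. Wang, Ling and Tian [1] defend this exchange against Byzantine agents with one of three robust aggregation rules: coordinate-wise trimmed mean (CTM), iterative outlier scissor (IOS) and self-centered clipping (SCC). Their analysis needs a contraction constant of order $1/\sqrt H$ or less, where $H$ is the number of honest agents. Their experiments suggest that this requirement is conservative, and that performance depends little on the number $B$ of attackers.

One may therefore hope for a guarantee on large sparse networks whenever $B$ is a small fraction of the number $J$ of agents. We determine how far this hope can be realized on lattices, a basic model of networks with short-range communication.

**Byzantine-resilient Algorithms.** IOS and SCC come from [3] and [4], and [2] extends dual-domain defenses to online problems. The guarantees in [1], [3]–[6] require the local Byzantine influence to be smaller than a mixing parameter of the network. On a large lattice, they exclude even one attacker. The impossibility result of [5] concerns a worst-case graph of given algebraic connectivity and leaves particular architectures open. The lower bound of [6] has the order of the local contamination rate. For trimmed mean, [7], [8] confine the outcome to the convex hull of the local minimizers, a set that does not shrink with $B/J$. The choice of attacker positions is studied in [9].

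**Perturbed Random Walks.** A trimmed-mean step is a multiplication by a stochastic matrix [10], so an attacker acts as the controller of a random walk. A controller present at every vertex can greatly increase stationary probabilities [11], [12]. The work closest to our positive result is [13], which bounds the effect of changing a few rows of a stochastic matrix. Its torus example treats a perturbed cube and loses a factor exponential in the volume of that cube.

**Our Contributions.** The results concern lattices of fixed dimension $m\ge2$ and fixed range, under Assumptions 1–3 below. As in the experiments of [1], *optimal parameters* are those tuned to the true Byzantine neighbors of each agent.

**C1)** For one resource, $O((\log J)^m)$ attackers can impose on the whole network a price favored by a small cluster of agents. This holds for CTM, IOS and SCC with optimal parameters, with at most one attacker in any neighborhood. It also holds for CTM with a uniform trimming parameter.

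**C2)** For CTM with optimal parameters and one resource, the asymptotic relative error is at most $\exp(O(B^{1/m}))J^{-1+1/m}$. The power of $J$ is attained with one attacker. A similar bound holds for several resources if the dual problem is locally strongly convex.

**C3)** Consequently, CTM with optimal parameters and one resource breaks down at $B=\Theta((\log J)^m)$.

The attack adapts the perturbed test function method of Evans [14]. The guarantee rests on a Harnack inequality for lattice walks modified near an arbitrary set of $B$ sites. Its proof uses Moser's logarithmic estimate [15]. In the plane, it also adapts the Bers–Vekua similarity principle [16], which was applied to equations with drift in [17].

**Paper Organization:** Sections II and III describe the problem and the algorithms. Section IV states the results, and Section V concludes. The theorems are proved in the appendices.

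**Notation:** The Euclidean norm is $|\cdot|$. For a point of a torus, it is the norm of a shortest representative. Vector inequalities are entrywise. The letters $c$ and $K$ denote positive constants that depend only on the dimension $m$ and the range $R$, and may change from line to line.

## II. PROBLEM STATEMENT

The agents are the $J=n^m$ sites of the torus $\mathbb Z_n^m$. Let
$$S=\{-R,\dots,R\}^m,\qquad N=|S|.$$
Distinct agents $i$ and $j$ are neighbors if $j-i\in S$. There are $B$ Byzantine agents, and the other $H$ agents form the honest set $\mathcal H$. Honest agent $i$ has $B_i$ Byzantine neighbors. Byzantine agents know the costs and the current honest messages, and may send different messages to different neighbors.

The honest agents wish to allocate $D$ resources by solving
$$\min\ \frac1H\sum_{i\in\mathcal H}f_i(\theta_i)\quad\text{s.t.}\quad\frac1H\sum_{i\in\mathcal H}\theta_i=s,\quad\theta_i\in C_i\subset\mathbb R^D.\tag{1}$$
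The *excess demand* of agent $i$ at price $\lambda$, and its honest average, are
$$r_i(\lambda)=\arg\min_{\theta\in C_i}\{f_i(\theta)+\lambda^\top\theta\}-s,\qquad\bar r=\frac1H\sum_{i\in\mathcal H}r_i.$$
Thus $\bar r=-\nabla g$, where $g$ is the negative dual function of (1).

## III. DUAL-DOMAIN DEFENSES ON LATTICES

### A. Algorithm and Aggregation Rules

With step size $\gamma^k$ and $\eta_k=\gamma^k/J$, the algorithm of [1] is
$$\theta_i^k=s+r_i(\lambda_i^k),\qquad\lambda_i^{k+1/2}=\lambda_i^k+\eta_kr_i(\lambda_i^k),\qquad\lambda_i^{k+1}=AGG_i.\tag{2}$$
The inputs of $AGG_i$ are the agent's own value $z_i=\lambda_i^{k+1/2}$ and the $N-1$ messages $z_j$ that it receives. An honest neighbor sends $z_j=\lambda_j^{k+1/2}$. We use equal weights.

- **CTM** discards, in each coordinate, the $b_i$ largest and the $b_i$ smallest received values. It averages the others together with $z_i$.
- **IOS** repeats the following step $b_i$ times: average the remaining inputs, including $z_i$, and discard the received input farthest from that average. It returns the average of what remains.
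- **SCC** returns $z_i+\frac1N\sum_j\operatorname{clip}(z_j-z_i)$, where clipping is projection onto the ball of radius $\tau_i$.

The *optimal parameters* are $b_i=B_i$ and the threshold of [4],
$$\tau_i^2=\frac1{B_i}\sum_{j\in(i+S)\cap\mathcal H}|z_j-z_i|^2.$$
With these parameters, an agent with $B_i=0$ takes the plain average. The *uniform parameter* for CTM is $b_i=b$ for all $i$, where $b$ bounds every $B_i$. Both scenarios appear in the experiments of [1].

### B. Limitation of the Existing Guarantee

In [1], a rule has contraction constant $\rho$ if its output differs from a fixed weighted average of the honest inputs by at most $\rho$ times their largest deviation from that average. The hypothesis of [1, Theorem 2] implies $\rho<1/(8\sqrt H)$.

When $b_i=B_i=1$, the attacker can move the CTM output across an interval whose length is $1/(N-2)$ times the range of the honest received values. Hence $\rho\ge1/(2N)$, and the hypothesis fails once $H\ge N^2/16$.

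## IV. BREAKDOWN ANALYSIS

**Assumption 1.** Each honest $f_i$ is continuous and $u_f$-strongly convex, and $C_i$ is compact and convex. The point $s$ and all the sets $C_i$ lie in one axis-parallel cube of side $\Delta$. There is a price $\lambda^*$ with $\bar r(\lambda^*)=0$.

**Assumption 2.** We have $m\ge2$, and $B_i\le b$ for every honest $i$, where $b$ is an integer with $1\le b\le R^m/6$. The side $n$ is sufficiently large in terms of $m$ and $R$.

**Assumption 3.** The step sizes are positive, with $\gamma^k\to0$, $\sum_k\gamma^k=\infty$ and $\gamma^{k+1}/\gamma^k\to1$.

Assumption 1 follows from the cost and feasibility assumptions of [1]. It gives $\theta_i^*=s+r_i(\lambda^*)$. Each $r_i$ is $1/u_f$-Lipschitz, has coordinates bounded by $\Delta$, and is nonincreasing if $D=1$. Assumption 3 covers both the theoretical and the experimental step sizes of [1].

Call a translate of $Q=\{0,\dots,R-1\}^m$ a *block*. If a block contains $i$, then that block and its unit shifts along the axes lie in $i+S$. By Assumption 2 and induction, every block contains an honest agent, and the honest subgraph is connected.

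### A. Breakdown under Polylogarithmically Many Attackers

**Theorem 1.** Let $D=1$ and let Assumptions 1–3 hold. Suppose that the honest agents use CTM, IOS or SCC with optimal parameters, or CTM with the uniform parameter. For every site $o$, there is a placement of at most $K(\log J)^m$ Byzantine agents, independent of the costs, with the following property.

Let $p\in\mathbb R$ and $\epsilon\in[1/J,1/2]$. If $r_i(p)\ge\epsilon\Delta$ for all honest agents within distance $K\log(1/\epsilon)$ of $o$, then some attack yields
$$\liminf_{k\to\infty}\lambda_i^k\ge p\qquad\text{for every }i\in\mathcal H.$$
With optimal parameters, the placement has $B_i\le1$. For CTM, the attackers only need to broadcast a fixed number larger than $p$.

The proof is in Appendix A. The attackers occupy a regular grid inside a ball of radius $O(\log J)$. Each layer of this grid slightly favors the side nearer to $o$, and the layers compound. For fixed $\epsilon$, a cluster whose size does not depend on $J$ outweighs everyone else.

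**Remark 1.** Random costs give no protection against attackers who can choose their positions. Suppose that the pairs $(f_i,C_i)$ are independent samples from a fixed distribution, and that $r_i(p)\ge\epsilon\Delta$ has positive probability for fixed $p$ and $\epsilon$. The torus contains $\Omega(J)$ disjoint balls of the required radius. With probability tending to one, at least one of them satisfies the hypothesis of Theorem 1.

### B. Resilience against Fewer Attackers

**Theorem 2.** Let Assumptions 1–3 hold, let $B\ge1$, and let the honest agents use CTM with optimal parameters. Put
$$\beta=\exp(KB^{1/m})\,J^{-1+1/m}.$$
Statements a)–c) hold for every placement and every attack.

a) $\max_{i,j\in\mathcal H}|\lambda_i^k-\lambda_j^k|\to0$.

b) If $D=1$, then $\limsup_k\frac1H\sum_{i\in\mathcal H}|\theta_i^k-\theta_i^*|\le\Delta\beta$.

c) For any $D$, suppose that $g$ is $\sigma$-strongly convex on a ball about $\lambda^*$ of radius greater than $\sqrt D\Delta\beta/\sigma$. Then $\limsup_k|\lambda_i^k-\lambda^*|\le\sqrt D\Delta\beta/\sigma$ for all $i\in\mathcal H$.

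d) Conversely, for $B=D=1$, some instance and attack give $\liminf_k|\frac1H\sum_{i\in\mathcal H}\theta_i^k-s|\ge c\Delta J^{-1+1/m}$.

The proof is in Appendix B. Strong convexity is assumed only locally in c) because it cannot hold globally: compactness of the $C_i$ makes $\nabla g$ bounded. We therefore do not use [1, Lemma 2], which asserts the global property.

### C. The Threshold

Let $V(J,B)$ be the supremum of
$$\limsup_{k\to\infty}\frac1\Delta\Big|\frac1H\sum_{i\in\mathcal H}\theta_i^k-s\Big|$$
over single-resource instances, placements of between one and $B$ attackers, and attacks, subject to Assumptions 1–3. Always $V\le1$.

**Corollary 1.** For CTM with optimal parameters,
$$V(J,B)\le J^{-1/4}\quad\text{if }B\le c(\log J)^m,$$
$$V(J,B)\ge1-\frac{K(\log J)^m}{J}\quad\text{if }B\ge K(\log J)^m.$$
The second bound holds for every rule in Theorem 1.

**Proof.** The first bound follows from Theorem 2b), since $J^{-1+1/m}\le J^{-1/2}$.

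For the second, take $C_i=[0,1]$, $\epsilon=1/J$, $s=1-\epsilon$ and $p=1$. Let $f_i=\frac12(\theta-2)^2$ in the cluster of Theorem 1, and $f_i=\frac12(\theta-1)^2$ elsewhere. In the cluster, $r_i(1)=\epsilon$, so Theorem 1 applies. The allocation of every honest agent outside the cluster then tends to zero. The cluster has at most $K(\log J)^m$ members. ∎

By Theorem 2a), CTM with optimal parameters reaches dual consensus in this example too. Consensus therefore gives no evidence that the allocation is close to feasible.

## V. CONCLUSIONS AND FUTURE WORK

On lattices of dimension $m\ge2$, the single-resource guarantee for CTM with optimal parameters extends to order $(\log J)^m$ attackers and no further. IOS and SCC with optimal parameters do not raise this order. We have not proved a matching guarantee for those two rules, whose outputs need not be convex combinations of honest inputs.

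The attacks concern the rules studied here, and do not rule out other algorithms. All limits are taken in $k$ at fixed $J$, and the constants are not optimized. Determining the time that an attack needs is a natural next step.

## APPENDIX A: PROOF OF THEOREM 1

### A. Main Argument

For $h\in\mathbb R^{\mathcal H}$, define the output that the attackers can guarantee by
$$\mathcal T_i(h)=\inf_{z\ge h}\ \sup_{\text{Byzantine messages}}AGG_i.$$
Here $z$ is the vector of honest messages, and ties in IOS are broken against the attackers.

The map $\mathcal T$ is monotone, and $\mathcal T(t\mathbf 1+ah)=t\mathbf 1+a\mathcal T(h)$ for $a>0$. All three rules return unanimous honest inputs unchanged, so $\mathcal T(0)\le0$. Equality follows from monotonicity for CTM, and from Lemma 2a) for the other rules. Hence $\mathcal T$ is finite and 1-Lipschitz in the maximum norm. Moreover, $\mathcal T_i(h)$ depends only on $h_i$ and the multiset of values at the honest neighbors of $i$.

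Take $o=0$. Let $b'=1$ for optimal parameters and $b'=b$ for the uniform parameter. Choose $\Pi\subset S$ with $\Pi=-\Pi$ and $|\Pi|=b'$. The *periodic placement* on $\mathbb Z^m$ is $\Pi+(2R+1)\mathbb Z^m$. Every translate of $S$ contains exactly $b'$ of its points.

Let $\alpha$ and $h_1$ be as in Lemma 3, and put $\ell=(5/\alpha)\log J$. Make Byzantine those points of the periodic placement that lie within distance $\ell+\sqrt mR$ of the origin. There are at most $K(\log J)^m$ of them. For large $n$, this ball does not wrap around the torus, and $B_i\le b'$. Set $h_1=-\infty$ outside the ball.

Let $h_2$ and $K_0$ be as in Lemma 4. Choose a constant $K_1$ with $h_1\ge-K_1$ on $\{|x|\le K_0\}$, and put
$$h=\max\Big\{h_1,\ \frac4\epsilon h_2-K_1\Big\}.$$
For an honest site $x$, there are two cases.

- If $h(x)=h_1(x)$, then $c\cosh(\alpha|x|)\le KJ^4$, so $|x|\le\ell$. The neighborhood of $x$ agrees with the periodic placement. Monotonicity and Lemma 3 give $\mathcal T_x(h)-h(x)\ge\cosh(\alpha|x|)-2$.
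- Otherwise $|x|>K_0$. Monotonicity and Lemma 4 give $\mathcal T_x(h)-h(x)\ge4/\epsilon$.

Thus $\mathcal T(h)-h$ is at least $-1$ everywhere, and at least $4/\epsilon$ where $|x|>K\log(1/\epsilon)$. For $h'=\epsilon\Delta h/2$, the quantity $\mathcal T_x(h')-h'(x)+r_x(p)$ is at least $\epsilon\Delta/2$ inside the cluster and at least $\Delta$ outside it. Lemma 1 completes the proof. ∎

### B. Supporting Lemmas

**Lemma 1.** If $\mathcal T_i(h)+r_i(p)>h_i$ for every honest $i$, then some attack gives $\liminf_k\lambda_i^k\ge p$ for every honest $i$. For CTM, broadcasting any constant larger than $p$ suffices.

**Proof.** Choose $a>0$ and numbers $w_i<\mathcal T_i(h)$ with $w_i+r_i(p)\ge h_i+2a$. Define
$$t_k=\min\Big\{p,\ \min_i\big(\lambda_i^{k+1/2}-\eta_kh_i\big)\Big\}.$$
The honest messages dominate $t_k\mathbf 1+\eta_kh$, so the attackers can ensure $\lambda_i^{k+1}\ge t_k+\eta_kw_i$ for all $i$. CTM is monotone in every input. For CTM, the constant message therefore achieves this once it exceeds $p+\eta_k\max_ih_i$.

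For large $k$, the map $t\mapsto t+\eta_{k+1}r_i(t)$ is nondecreasing. Since $t_k\le p$ and $r_i$ is nonincreasing,
$$\lambda_i^{k+3/2}\ge t_k+\eta_kw_i+\eta_{k+1}r_i(p+\eta_kw_i)\ge t_k+\eta_{k+1}(h_i+a).$$
The last inequality holds for large $k$ by Assumption 3. Hence $t_{k+1}\ge\min\{p,t_k+a\eta_{k+1}\}$. Eventually $t_k=p$, and $\lambda_i^{k+1}\ge p+\eta_kw_i$. ∎

For optimal parameters, let $E$ be the stochastic matrix that moves from $i$ to a uniformly chosen honest neighbor with probability $\omega_i$, and otherwise stays at $i$. For CTM, IOS and SCC, respectively, take
$$\omega_i=\frac{N-1-2B_i}{N-2B_i},\qquad\frac{N-1-B_i}{N-B_i},\qquad\frac{N-1-B_i}{N}.$$
Define the *gain* $\Gamma_i(h)=\mathcal T_i(h)-(Eh)_i$. Let $\operatorname{osc}_i(h)$ be the range of $h$ over the honest neighbors of $i$.

**Lemma 2.** Use optimal parameters, with $B_i\le1$ for IOS and SCC.

a) $\Gamma_i(h)\ge0$.

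b) If $B_i\ge1$, then $\Gamma_i(h)+\Gamma_i(-h)\ge c\operatorname{osc}_i(h)$.

**Proof.** If $B_i=0$, then $\mathcal T_i(h)=(Eh)_i$. Assume $B_i\ge1$.

For CTM, $\mathcal T_i(h)$ is obtained from $(Eh)_i$ by omitting the $B_i$ lowest values from the average over honest neighbors. This raises that average by at least $\operatorname{osc}_i(h)/N^2$, which proves both claims.

For SCC and IOS, the attacker obtains $(Ez)_i$ by sending $z_i$ or a very large number, respectively. This proves a).

For b), normalize $(Eh)_i=0$, and let $M$ be the largest $|h_j|$ over honest neighbors. Then $M\ge\operatorname{osc}_i(h)/2$, and we may assume $M>0$. After changing the sign of $h$ if necessary, some honest neighbor has value $-M$.

Let $z\ge h$. If $z_j-h_j>M/(8N)$ for some honest $j\in i+S$, then $(Ez)_i\ge M/(8N^2)$, which suffices. Otherwise we argue as follows.

- For SCC, $\max_j|h_j-h_i|\ge M/2$, so $\tau_i\ge M/4$. No honest input is clipped. Sending $z_i+\tau_i$ gives the output $(Ez)_i+\tau_i/N\ge M/(4N)$.
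- For IOS, send $M/2$. At honest input $h$, the overall average is $M/(2N)$. The lowest neighbor is at distance $M+M/(2N)$ from it, and every nonnegative received value is within $M-M/(2N)$. Passing from $h$ to $z$ changes each distance by at most $M/(4N)$. So the discarded message comes from an honest $j$ with $h_j<0$. The output is $(Ez)_i+(M/2-z_j)/(N-1)\ge M/(4N)$. ∎

**Lemma 3.** For the periodic placement on $\mathbb Z^m$, there are a constant $\alpha\in(0,1)$ and a function $h_1$ on the honest sites such that
$$-K\cosh(\alpha|x|)\le h_1(x)\le-c\cosh(\alpha|x|),$$
$$\mathcal T_x(h_1)-h_1(x)\ge\cosh(\alpha|x|)-2.$$

**Proof.** Every agent has $b'$ Byzantine neighbors, so its parameter is optimal and Lemma 2 applies. Each translate of $S$ contains every honest residue modulo $2R+1$ exactly once. For a periodic function $\varphi$ with mean $\bar\varphi$ over these residues, it follows that
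$$E\varphi-\varphi=\nu(\bar\varphi-\varphi),\qquad\nu=\omega\frac{N-b'}{N-b'-1},\tag{3}$$
where $\omega$ is the common value of the $\omega_i$.

*Step 1: harmonic coordinates.* Let $\Psi(x)$ be the centroid of the honest sites in $x+S$. The function $\Psi(x)-x$ is periodic and odd, so its mean is zero. The average of $\Psi$ over the honest sites of $x+S$ is therefore $\Psi(x)$. Thus $E\Psi=\Psi$.

*Step 2: positive average gain.* For $\xi\in\mathbb R^m$, put $a_\xi(x)=\Gamma_x(\xi^\top\Psi)$. This function is periodic in $x$, Lipschitz in $\xi$, and lies in $[0,K|\xi|]$. The reflection $x\mapsto-x$ preserves the placement, so $a_\xi(-x)=\Gamma_x(-\xi^\top\Psi)$. Lemma 2b) gives
$$a_\xi(x)+a_\xi(-x)\ge c\operatorname{osc}_x(\xi^\top\Psi).$$

If all these oscillations vanished, Step 1 and connectedness would make $\xi^\top\Psi$ constant. This is impossible for $\xi\ne0$, because $\Psi(x)-x$ is bounded. By homogeneity and compactness of the unit sphere, $\bar a_\xi\ge c|\xi|$.

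*Step 3: positive gain at every site.* Let $L_\xi=\xi^\top\Psi+\zeta a_\xi$, where $0<\zeta\le1/\nu$. The gain is nonnegative and Lipschitz, so
$$\Gamma(L_\xi)\ge\zeta\nu\,\Gamma(L_\xi)\ge\zeta\nu(a_\xi-K\zeta|\xi|).$$
By (3) and Step 1, $EL_\xi-L_\xi=\zeta\nu(\bar a_\xi-a_\xi)$. Adding these relations and fixing a small constant $\zeta$ gives
$$\mathcal T(L_\xi)-L_\xi\ge\zeta\nu(\bar a_\xi-K\zeta|\xi|)\ge c_1|\xi|\tag{4}$$
with a constant $c_1>0$.

*Step 4: a slowly varying slope.* Write $L_\xi(x)=\xi^\top x+\varphi_\xi(x)$. Then $\varphi_0=0$ and $|\varphi_\xi-\varphi_{\xi'}|\le K|\xi-\xi'|$. Set
$$F(x)=-\cosh(\alpha|x|),\qquad h_0(x)=F(x)+\varphi_{\nabla F(x)}(x).$$
The Hessian of $F$ has norm at most $\alpha^2|F|$. On $x+S$, the function $h_0$ therefore differs from $L_{\nabla F(x)}$ by a constant, up to an error $K\alpha^2|F(x)|$. By (4),
$$\mathcal T_x(h_0)-h_0(x)\ge c_1\alpha\sinh(\alpha|x|)-K\alpha^2\cosh(\alpha|x|).$$

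Since $\sinh t\ge\cosh t-1$ for $t\ge0$, a small constant $\alpha$ makes the right side at least $\frac12c_1\alpha(\cosh(\alpha|x|)-2)$. It also gives $|h_0-F|\le K\alpha|F|\le|F|/2$. Take $h_1=2h_0/(c_1\alpha)$. ∎

**Lemma 4.** There is a constant $K_0$ with the following property. For every placement on the torus with $B_i\le b'$, some function $h_2$ satisfies $-KJ^3\le h_2\le0$ and
$$\mathcal T_x(h_2)\ge h_2(x)+1\qquad\text{for all honest }x\text{ with }|x|>K_0.$$

**Proof.** For optimal parameters, fix an honest site in $Q$. Let $-h_2(x)$ be the expected time for the chain $E$ to reach it from $x$. Away from that site, $Eh_2=h_2+1$, and Lemma 2a) applies. For simple random walk on a connected graph, an expected hitting time is at most twice the number of edges times the distance [18, Chapter 10]. Since $\omega_i\ge1/2$, we get $-h_2\le2NJ^2$.

For the uniform parameter, let $\phi(x)=|x|^{-2m}$ on $\mathbb R^m$ and $\delta_v=\phi(x+v)-\phi(x)$. The sum of the $b$ smallest $\delta_v$ is at most the sum over the offsets opposite to the $b$ largest. So the trimmed sum of the $\delta_v$, $v\ne0$, is at least
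$$\frac12\sum_{v\in S}(\delta_v+\delta_{-v})-b\max_v|\delta_v+\delta_{-v}|.\tag{5}$$

The Hessian of $\phi$ is $2m|x|^{-2m-2}$ times a matrix with trace $m+2$ and norm $2m+1$. Also,
$$\sum_{v\in S}vv^\top=\frac{NR(R+1)}3I.\tag{6}$$
By Taylor's theorem, as $|x|\to\infty$, expression (5) is at least
$$2m|x|^{-2m-2}\Big[\frac{NR^2(m+2)}6-bmR^2(2m+1)-o(1)\Big].$$
Assumption 2 gives $12mb\le N$, so the bracket is at least $NR^2/4-o(1)$.

On the torus, put $\tilde\phi(x)=\min\{1,|x|^{-2m}\}$. At a shortest representative $x$ with $|x|>K_0$, we have $\tilde\phi(x+v)\ge\phi(x+v)$, with equality for $v=0$. The attackers may send the values of $\tilde\phi$ at their own sites. Monotonicity of CTM then gives $\mathcal T_x(\tilde\phi)-\tilde\phi(x)\ge cn^{-2m-2}\ge cJ^{-3}$. Take $h_2=KJ^3(\tilde\phi-1)$. ∎

## APPENDIX B: PROOF OF THEOREM 2

Let $\mathcal P$ be the set of stochastic matrices on $\mathcal H$ whose row $i$ is supported on $i+S$ and has entries at most $1/(N-2B_i)$. This set is a product of compact convex sets of rows. Let $W$ be the symmetric matrix on the whole torus that averages over $i+S$. Put $Z=\{i\in\mathcal H:B_i\ge1\}$, so that $|Z|\le NB$. Outside $Z$, the rows of every $P\in\mathcal P$ agree with those of $W$. Distributions on $\mathcal H$ are extended by zero to the torus.

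### A. Part a of Theorem 2

By Lemma 5, each coordinate of the prices obeys
$$\lambda^{k+1}=P_k(\lambda^k+\eta_kr^k),\qquad P_k\in\mathcal P,$$
where $r_i^k$ is that coordinate of $r_i(\lambda_i^k)$. By the same lemma, products of $mn+1$ such matrices contract the range of a vector uniformly. The terms $\eta_kr^k$ tend to zero, so the range of $\lambda^k$ does too. ∎

### B. Parts b and c of Theorem 2

Fix a coordinate. By compactness, there are distributions $\mu_k$ with $\mu_k^\top=\mu_{k+1}^\top P_k$ for all $k$. These are Kolmogorov's absolute probabilities. Then $y^k=\mu_k^\top\lambda^k$ satisfies
$$y^{k+1}=y^k+\eta_k\mu_k^\top r^k.\tag{7}$$

For an integer $T$, define
$$\mu'=\frac1T\sum_{t=1}^T\mu_{k+t},\qquad\mu''=\frac1T\sum_{t=0}^{T-1}\mu_{k+t}.$$
Average row $i$ of the matrices $P_{k+t-1}$ with weights proportional to $\mu_{k+t}(i)$. If all these weights vanish, choose any admissible row. This gives $P\in\mathcal P$ with $\mu'^\top P=\mu''^\top$, while $\|\mu'-\mu''\|_1\le2/T$.

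As $T\to\infty$, every limit point of such distributions is stationary for a matrix in $\mathcal P$. Given $\beta'>\beta$, Lemma 7 therefore provides a $T$ such that $\|\mu''-\mathbf 1_{\mathcal H}/H\|_1\le\beta'$ for all $k$.

Now collect the coordinates into $y^k\in\mathbb R^D$. By part a), $\lambda_i^k-y^k\to0$. Sum (7) over a window and use Assumption 3 and the Lipschitz property of $r_i$. For every $a>\sqrt D\Delta\beta$, we obtain a $T$ such that $z_t=y^{tT}$ satisfies
$$z_{t+1}=z_t+\eta'_t\big(\bar r(z_t)+e_t\big),\qquad|e_t|\le a\ \text{ for large }t.\tag{8}$$
Here $\eta'_t=T\eta_{tT}$ tends to zero and has infinite sum. The motion within a window also tends to zero.

For b), take $a'>a$. The set $\{|\bar r|\le a'\}$ is an interval containing $\lambda^*$. Outside it, (8) moves toward it by at least $(a'-a)\eta'_t$. Its distance $d_t$ from $z_t$ thus satisfies
$$d_{t+1}\le\max\{d_t-(a'-a)\eta'_t,\ O(\eta'_t)\},$$
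so $d_t\to0$. Hence $\limsup_k|\bar r(y^k)|\le\Delta\beta$. The differences $r_i(y^k)-r_i(\lambda^*)$ all have the same sign, and their average is $\bar r(y^k)$. This proves b).

For c), choose $a$ and $\varrho>a/\sigma$ so that $g$ is $\sigma$-strongly convex on the ball of radius $\varrho$ about $\lambda^*$. Convexity along rays gives
$$\bar r(z)^\top(z-\lambda^*)\le-\sigma\varrho|z-\lambda^*|\qquad\text{if }|z-\lambda^*|\ge\varrho.$$
Outside that ball, (8) reduces the distance to $\lambda^*$ by at least $(\sigma\varrho-a-o(1))\eta'_t$. As before, the distance to the ball tends to zero. Let $a$ and $\varrho$ decrease to their lower limits. ∎

### C. Part d of Theorem 2

Place the attacker at $0$. For each $i\in S\setminus\{0\}$, choose $v\in S$ with $v_1=-R$ and $v\ne-i$. Let row $i$ of $P$ be uniform on $(i+S)\setminus\{0,i+v\}$. Then $P\in\mathcal P$, and $\mathcal T(h)\ge Ph$ for all $h$. By Lemma 5, $P$ has a unique stationary distribution $\mu$.

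Let $a(x)=\sin(2\pi x_1/n)$. Then $Wa=(1-\vartheta)a$ with $0<\vartheta\le K/n^2$. Stationarity gives
$$\vartheta\,\mu^\top a=\mu^\top(P-W)a=\sum_{i\in Z}\mu_i\Big[\frac{2\pi}n\cdot\frac{i_1+R}{N-2}+O(n^{-3})\Big].$$
All the numbers $i_1+R$ are nonnegative. By Lemma 6, the block $\{1,\dots,R\}^m$ has mass at least $c/J$, and $\mu(Z)\le K/J$. Thus $\mu^\top a\ge cn/J$.

Take $f_i=\frac12(\theta-a(i))^2$, $C_i=[-2,2]$, $s=0$ and $p=\mu^\top a/2$. Then $r_i(p)=a(i)-p$. Since $\mu$ is unique, the equation $(I-P)h=a-2p\mathbf 1$ has a solution. It satisfies $\mathcal T_i(h)+r_i(p)\ge h_i+p$, so Lemma 1 applies. Finally, $\sum_{i\in\mathcal H}a(i)=0$ gives $\bar r(p)=-p$. The limiting violation is therefore at least $p\ge cn/J$. ∎

### D. Supporting Lemmas

**Lemma 5.** In each coordinate, a CTM step multiplies the honest messages by some $P\in\mathcal P$. For every $P\in\mathcal P$, a row indexed in a block gives mass at least $1/N$ to that block and to each of its unit shifts. Any product of $mn+1$ matrices in $\mathcal P$ multiplies the range of a vector by at most $1-N^{-2mn-1}$.

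**Proof.** CTM retains $N-1-2B_i$ received values. Their sum lies between the sum of the smallest and the sum of the largest $N-1-2B_i$ honest received values. A convex combination of these two selections gives the required row, as in [10].

All entries are at most $1/(N-2b)$. A block inside $i+S$ therefore receives mass at least $(R^m-2b)/(N-2b)\ge1/N$ from row $i$. For two rows $i,i'$ indexed in $Q$,
$$\sum_j\min\{P_{ij},P_{i'j}\}\ge\sum_{j\in Q}\Big(P_{ij}+P_{i'j}-\frac1{N-2b}\Big)\ge\frac{R^m-4b}{N-2b}\ge\frac1N.$$
Two independent walks, from any starting points, are both in $Q$ after $mn$ steps with probability at least $N^{-2mn}$. They can then be coupled in one step with probability at least $1/N$. This gives the contraction. ∎

**Lemma 6 (Harnack inequality).** Let $\mu$ be stationary for $P\in\mathcal P$, and let $u(x)=\mu(x+Q)$. Then
$$\max u\le\exp(KB^{1/m})\min u.$$

**Proof.** *Step 1: a logarithmic energy bound.* By Lemma 5 and stationarity, $u$ is positive and changes by a factor of at most $N$ along each unit edge. Stationarity also gives
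$$\mu-W\mu=\sum_{i\in Z}\mu_i(P_{i\cdot}-W_{i\cdot}).\tag{9}$$
Summing over blocks yields
$$u-Wu=\sum_{i\in Z}\mu_i\sigma_i.\tag{10}$$
Each $\sigma_i$ has sum zero, is bounded by one, and is supported on $\|x-i\|_\infty<2R$. Moreover, $\mu_i\le u(i)$.

Using the symmetry of $S$ and the inequality $e^t+e^{-t}-2\ge t^2$, we get
$$\frac1{2N}\sum_x\sum_{v\in S}\Big(\log\frac{u(x+v)}{u(x)}\Big)^2\le\sum_x\frac{Wu(x)-u(x)}{u(x)}\le KB.\tag{11}$$

Extend $u$ periodically to $\mathbb R^m$ by multilinear interpolation, and extend $Z$ periodically. Values of $u$ at a bounded distance remain comparable. Define
$$q(z)=\mathbf 1\{\operatorname{dist}(z,Z)\le5R\}+\operatorname*{ess\,sup}_{|z'-z|\le4R}\frac{|\nabla u(z')|}{u(z')}.$$
On a unit cell, $|\nabla u|/u$ is at most $K$ times the largest increment of $\log u$ along an edge of the cell. By (11), for every period cube $\Omega$,
$$q\le K,\qquad\int_\Omega q^2\le KB.\tag{12}$$

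*Step 2: dimensions $m\ge3$.* For a Lipschitz function $\phi$ on a bounded convex domain $\Omega$ of diameter $d$, with mean $\phi_\Omega$, [19, Lemma 7.16] states that
$$|\phi(x)-\phi_\Omega|\le\frac{d^m}{m|\Omega|}\int_\Omega\frac{|\nabla\phi(z)|}{|z-x|^{m-1}}\,dz.$$
Apply this to $\phi=\log u$ on a period cube. Split the integral at $|z-x|=t=B^{1/m}$. By (12) and the Cauchy–Schwarz inequality, it is at most
$$Kt+K\sqrt B\,t^{1-m/2}\le KB^{1/m}.$$
This proves the lemma for $m\ge3$.

For $m=2$, this argument gives only $K\sqrt{B\log n}$. The next steps remove the logarithm by using the fact that each $\sigma_i$ has sum zero.

*Step 3: a conjugate function in the plane.* For any Lipschitz function $\phi$,
$$\phi(z+v)-\phi(z)=\operatorname{div}\Big[v\int_0^1\phi(z+tv)\,dt\Big].\tag{13}$$
Hence $Wu-u=\operatorname{div}X$, where
$$X(z)=\frac1N\sum_{v\in S}v\int_0^1u(z+tv)\,dt=\frac1N\sum_{v\in S}v\int_0^1(1-t)\,\partial_vu(z+tv)\,dt.$$
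Here $\partial_v=v^\top\nabla$, and the second equality uses $\sum_vv=0$.

Interpolation commutes with integer shifts, so (10) holds for the interpolants. Let $\Lambda$ be the interpolation kernel. The interpolant of $\sigma_i$ equals $\sum_x\sigma_i(x)[\Lambda(z-x)-\Lambda(z-i)]$. By (13), it is the divergence of a bounded continuous field supported within distance $3R$ of $i$. Consequently $u-Wu=\operatorname{div}Y$, where $|Y|\le Ku$ and $Y$ is supported within distance $3R$ of $Z$.

Put $\varsigma=R(R+1)/6$. The continuous field $U=(X+Y)/\varsigma$ has zero divergence on $\mathbb R^2$. So there is a $C^1$ function $\psi$ with $(\partial_2\psi,-\partial_1\psi)=U$. It need not be periodic.

Choose a maximum point $x_+$ and a minimum point $x_-$ of $u$ with $|x_+-x_-|\le n$. Normalize $\psi(x_-)=0$. Identify $\mathbb R^2$ with $\mathbb C$, and put
$$w=u+\mathrm i\psi,\qquad\Phi=\log w.$$
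The principal logarithm is defined because $\operatorname{Re}w>0$. We have $|w|\ge u$, and $|\nabla w|\le Kq(z)u(z)$ within distance $2R$ of $z$. Therefore
$$|\nabla\Phi|\le Kq,\qquad\Big|\frac1{w(z)}-\frac1{w(z')}\Big|\le\frac{Kq(z)}{u(z)}\quad\text{if }|z-z'|\le2R.\tag{14}$$
By (6), almost everywhere,
$$(\partial_1+\mathrm i\partial_2)w=\nabla u-U=\frac1{\varsigma N}\sum_{v\in S}v\int_0^1(1-t)\big[\partial_vu(z)-\partial_vu(z+tv)\big]dt-\frac Y\varsigma.\tag{15}$$

*Step 4: comparison with a disc average.* Let $A(x)$ be the average of $\Phi$ over the disc of radius $n$ about $x$. We claim that
$$|A(x)-\Phi(x)|\le K\sqrt B.\tag{16}$$
Translate $x$ to the origin, and let $G(z)=(1-|z|^2/n^2)_+/(2\pi z)$. In polar coordinates, $\partial_1+\mathrm i\partial_2=e^{\mathrm i\vartheta}(\partial_r+\mathrm ir^{-1}\partial_\vartheta)$. The angular derivative integrates to zero, and radial integration by parts gives
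$$A(0)-\Phi(0)=\int_{\mathbb R^2}\frac Gw\,(\partial_1+\mathrm i\partial_2)w.$$

Insert (15). Since $q\ge1$ on the support of $Y$, the term containing $Y$ is at most $K\int_{|z|\le n}q^2/|z|$. After a change of variable, the other terms form a bounded combination of the area integrals
$$\int_{\mathbb R^2}\partial_vu(z)\Big[\frac Gw(z)-\frac Gw(z-tv)\Big].$$
The region $|z|\le4R$ contributes at most $K$, because $|\nabla u|\le Ku$ and $1/|z|$ is locally integrable. Elsewhere, (14) and $|\nabla G|\le K/|z|^2$ bound the integrand by $K(q/|z|^2+q^2/|z|)$. The integrand vanishes for $|z|>2n$.

The disc $|z|\le2n$ is covered by a bounded number of period squares. Hence (12) gives
$$\int_{4R<|z|\le2n}\frac q{|z|^2}\le K\sqrt B,\qquad\int_{|z|\le2n}\frac{q^2}{|z|}\le K\sqrt B.$$
The first bound is Cauchy–Schwarz, and the second follows by splitting at $|z|=\sqrt B$. This proves (16).

*Step 5: conclusion.* By (12), (14) and Cauchy–Schwarz, the average of $|\nabla\Phi|$ over any disc of radius $n$ is at most $K\sqrt B/n$. Thus $|A(x_+)-A(x_-)|\le K\sqrt B$. Together with (16), this yields
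$$\log u(x_+)\le\operatorname{Re}\Phi(x_+)\le\operatorname{Re}\Phi(x_-)+K\sqrt B=\log u(x_-)+K\sqrt B.\qquad∎$$

**Lemma 7.** Every stationary distribution $\mu$ of a matrix in $\mathcal P$ satisfies $\|\mu-\mathbf 1_{\mathcal H}/H\|_1\le\beta$.

**Proof.** Since $\sum_xu(x)=R^m$, Lemma 6 gives $\mu(Z)\le\exp(KB^{1/m})/J$. Iterating (9) gives
$$\mu-\frac{\mathbf 1}J=\sum_{i\in Z}\mu_i\sum_{t\ge0}W^t(P_{i\cdot}-W_{i\cdot}).$$
Each $P_{i\cdot}-W_{i\cdot}$ is a combination of differences $\delta_x-\delta_y$ of point masses across unit edges, with total absolute coefficient at most $K$.

The matrix $W$ is a tensor power of a one-dimensional averaging matrix. The eigenvalue of the latter at frequency $j$, for $|j|\le n/2$, has modulus at most $e^{-cj^2/n^2}$. Cauchy–Schwarz and Parseval's identity in that one dimension give, for $t\ge1$,
$$\|W^t(\delta_x-\delta_y)\|_1\le K\Big(\sum_{j\ge1}\frac{j^2}{n^2}e^{-ctj^2/n^2}\Big)^{1/2}\le K\sqrt n\,t^{-3/4}e^{-ct/(4n^2)}.$$
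The sum over $t\ge0$ is at most $Kn$, so $\|\mu-\mathbf 1/J\|_1\le Kn\mu(Z)$. Finally, $\|\mathbf 1/J-\mathbf 1_{\mathcal H}/H\|_1=2B/J$. Enlarging the constant in $\beta$ completes the proof. ∎
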